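\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{A short proof of the central limit theorem for kernel mutual information estimation of mixed pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Beknazaryan, Dang and Sang deduced a central limit theorem for a kernel estimator of the mutual information between a discrete and a continuous random variable from the entropy expansions of Hall and Morton. We give a short self-contained proof, with the same tail thresholds, that needs no such expansion. It rests on a counting argument, a symmetry argument and the variance of one $U$-statistic. We make explicit two hypotheses that the original statement leaves unstated, smoothness and a lower bound on the bandwidth, and show that neither can be omitted.

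\section{Introduction}

A random vector $Y\in\mathbb{R}^d$ with density $f$ has differential entropy $H(Y)=-\int f\log f$. Suppose that $Y$ comes with a label $X\in\{0,\dots,m\}$, where $p_i=\PP(X=i)>0$, and that $Y$ has density $f_i$ given $X=i$. Then $f=\sum_ip_if_i$, and $(X,Y)$ is a mixed pair in the terminology of \cite{Nair}. Its mutual information is
\begin{equation}\label{MI}
I(X,Y)=H(Y)-\sum_{i=0}^mp_iH(Y|X=i)=E\log\frac{f_X(Y)}{f(Y)}.
\end{equation}

In \cite{BDS}, Beknazaryan, Dang and Sang replace each entropy in \eqref{MI} by its leave-one-out kernel estimator. Their main result, Theorem 2.2, says that the resulting estimator is asymptotically normal at rate $\sqrt N$. It assumes a heavy-tailed kernel, a bandwidth $h=o(N^{-1/8})$, and densities that decay like $|y|^{-\alpha_i}$, where the $\alpha_i$ exceed $7/3$, $6$ and $15$ for $d=1$, $2$ and $3$ respectively. The difficulty is to show that estimating the densities has an effect of smaller order than $N^{-1/2}$. That step is quoted in \cite{BDS} from Hall and Morton \cite{HM}, who build on Hall's analysis \cite{Hall} of Kullback--Leibler loss and likelihood cross-validation.

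Kernel estimators of entropy were also studied by Joe \cite{Joe}. For densities bounded away from zero on a bounded support, Kandasamy et al.\ \cite{KKPWR} obtained rates for leave-one-out estimators, and Moon, Sricharan and Hero \cite{MSH} proved a central limit theorem for mixed pairs. That assumption excludes the tails considered here. For nearest-neighbor methods, see \cite{Gao} on mixed distributions and \cite{BSY}, \cite{DF} on asymptotic normality with unbounded support.

We prove the theorem of \cite{BDS} directly. The error $D$ caused by estimating a density satisfies $E|D|=2ED^+-ED$. So it is enough to bound $D$ from above and its mean from below, and both bounds follow from $\log x\le x-1$. Small values of the density estimate are handled by adding to it the largest contribution $\varepsilon$ that one observation can make, and the cost of doing so is bounded by counting cubes. The logarithm is never expanded, no concentration inequality or uniform convergence of the density estimate is needed, and all dimensions are treated together.

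The two main error rates below go back to \cite{Hall} and \cite{HM}, as does the observation that the tails of the kernel must be matched to those of the density. The individual tools are also known. Devroye and Gy\"orfi \cite{DG} use the identity $|x|=2x^+-x$ to prove consistency of a nearest-neighbor entropy estimator. Covering by cubes is standard in nonparametric regression \cite[Chapter 5]{GKKW}, and inequality \eqref{addone} is a weighted form of the binomial inequality in \cite[Lemma 4.1]{GKKW}. Our contribution is to combine them into a proof at the scale $N^{-1/2}$.

The statement in \cite{BDS} describes the kernel only by reference to \cite{Hall}, and it lists neither a smoothness condition nor a lower bound on $h$. Read literally, it is false. In Section 2 we give a precise form of the hypotheses and prove the theorem. In Section 3, which the proof does not use, we show that smoothness cannot be omitted and that the order of our lower bound on $h$ cannot be improved.

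\section{Main results}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of $(X,Y)$. Put
\[
\xi=\log\frac{f_X(Y)}{f(Y)},\qquad \sigma^2=\var\xi,\qquad
\bar I=\frac1N\sum_{k=1}^N\log\frac{f_{X_k}(Y_k)}{f(Y_k)}.
\]
Since $-\xi=\log f(Y)-\sum_i\ind(X=i)\log f_i(Y)$, the number $\sigma^2$ is the variance written $a^\intercal\Sigma a$ in \cite{BDS}. We begin, as they do, with known densities.

\begin{theorem}\label{oracle}
We have $\sigma^2<\infty$ and $\sqrt N(\bar I-I(X,Y))\to N(0,\sigma^2)$ in distribution. Moreover, $\sigma^2=0$ exactly when $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
The bounds $\xi\le\max_i\log(1/p_i)$ and $Ee^{-\xi}\le1$ give $E\xi^2<\infty$, so the classical central limit theorem applies. If $\xi$ equals a constant $b$ almost surely, then, almost everywhere, each $f_i$ equals $e^bf$ on the set where it is positive. Under our standing assumption that the $f_i$ are positive, stated next, integration gives $b=0$ and $f_i=f$ for all $i$. This is independence. Conversely, independence gives $\xi=0$.
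\end{proof}

Throughout the paper, including Theorem \ref{oracle}, the densities $f_i$ are assumed to be positive. The last assertion of that theorem needs some such assumption: two equally likely classes with disjoint supports give $\xi=\log2$.

For a kernel $K$ and a bandwidth $h=h_N$, write $K_h(z)=h^{-d}K(z/h)$ and $N_i=\sum_k\ind(X_k=i)$. The leave-one-out estimators of $f$ and $f_i$ are
\[
\hat f_k(y)=\frac1{N-1}\sum_{j\ne k}K_h(y-Y_j),\qquad
\hat f_{i,k}(y)=\frac1{N_i-1}\sum_{j\ne k}\ind(X_j=i)K_h(y-Y_j),
\]
and the estimator of \cite{BDS} is
\[
\hat I=\frac1N\sum_{k=1}^N\log\frac{\hat f_{X_k,k}(Y_k)}{\hat f_k(Y_k)}.
\]
We set $\hat I=0$ if some $N_i<2$, an event whose probability tends to zero.

The letters $c$ and $C$ denote positive constants that may change from place to place. They may depend on the distribution and the kernel, but not on the sample size or the bandwidth. Fix $\alpha>d$ and put $\gamma=1-d/\alpha$. Our conditions are as follows.
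\begin{itemize}
\item[(C1)] Each $g\in\{f_0,\dots,f_m\}$ satisfies $0<g(y)\le C(1+|y|)^{-\alpha}$ for all $y$.
\item[(C2)] Each such $g$ satisfies $|g(y+z)+g(y-z)-2g(y)|\le C|z|^2g(y)$ for all $y$ and all $|z|\le1$.
\item[(C3)] $K$ is a bounded even probability density with $\int|z|^4K(z)\,dz<\infty$, and $K(z)\ge c\exp(-C|z|^\kappa)$ for some $0<\kappa<d\gamma$.
\item[(C4)] $h=o(N^{-1/8})$ and $(Nh^d)^{-\gamma}=o(N^{-1/2})$.
\end{itemize}
Suppose that $f_i$ lies between two positive multiples of $(1+|y|)^{-\alpha_i}$ and has second derivatives of at most that order. Then (C1) and (C2) hold with $\alpha=\min_i\alpha_i$. Condition (C3) allows kernels proportional to $\exp(-|z|^\kappa)$ and Student kernels with more than four degrees of freedom. Lighter and heavier kernels are covered after the proof.

\begin{theorem}\label{main}
Under {\rm(C1)--(C4)},
\[
\sqrt N\big(\hat I-I(X,Y)\big)\to N(0,\sigma^2)\quad\text{in distribution}.
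\]
Bandwidths satisfying {\rm(C4)} exist exactly when $d=1$ and $\alpha>7/3$, or $d=2$ and $\alpha>6$, or $d=3$ and $\alpha>15$.
\end{theorem}

\begin{proof}
The two parts of (C4) are compatible if and only if $(1-d/8)\gamma>1/2$. This gives the last assertion.

\step{Step 1. Reduction to one density.}
Let $g$ be a density satisfying the bounds in (C1) and (C2). For an i.i.d.\ sample $Y_1,\dots,Y_n$ from $g$, put
\[
\hat g_k(y)=\frac1{n-1}\sum_{j\ne k}K_h(y-Y_j),\qquad
D=\frac1n\sum_{k=1}^n\log\frac{\hat g_k(Y_k)}{g(Y_k)}.
\]
We shall prove that, for some $h_0\in(0,1]$, all $h\le h_0$ and all $n\ge2$,
\begin{equation}\label{key}
E|D|\le C\big\{h^4+(nh^d)^{-\gamma}+hn^{-1/2}\big\}.
\end{equation}

This implies the theorem. Indeed, the mixture $f$ inherits (C1) and (C2), and when all $N_i\ge2$,
\[
\hat I-\bar I=\sum_{i=0}^m\frac{N_i}{N}D_i-D_*.
\]
Here $D_*$ is $D$ for the whole sample with $g=f$, and $D_i$ is $D$ for the observations labeled $i$ with $g=f_i$. Given the labels, those observations are an i.i.d.\ sample of size $N_i$ from $f_i$. The event $G=\{N_i\ge Np_i/2\text{ for all }i\}$ depends only on the labels, and $\PP(G)\to1$. By \eqref{key} and (C4), $\sqrt N\,E[|\hat I-\bar I|\,\ind(G)]\to0$. Now apply Theorem \ref{oracle}.

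To prove \eqref{key}, write
\[
g_h=K_h*g,\qquad M=\sup K,\qquad \varepsilon=\frac{M}{(n-1)h^d},\qquad
\Delta=E\log\Big(1+\frac{\varepsilon}{\hat g_1(Y_1)}\Big).
\]

\step{Step 2. The cost of smoothing.}
We claim that, for small $h$,
\begin{equation}\label{bias}
g_h\ge g/2,\qquad \int|g_h-g|\le Ch^2,\qquad \int g\log\frac g{g_h}\le Ch^4.
\end{equation}
Let $\eta=\int_{|z|>1/h}K(z)\,dz\le Ch^4$ and $q(y)=\int_{|z|\le1/h}K(z)g(y-hz)\,dz$. Then $q\le g_h$ and $\int q=1-\eta$. Since $K$ is even, (C2) gives $|q-(1-\eta)g|\le Ch^2g$, and hence $|q-g|\le Ch^2g$. Thus $q\ge g/2$ for small $h$, and the first two claims follow. For the third,
\[
\int g\log\frac g{g_h}\le\int g\Big(\frac gq-1\Big)=\int\frac{(g-q)^2}{q}+\eta\le Ch^4.
\]

\step{Step 3. The cost of adding $\varepsilon$.}
We claim that
\begin{equation}\label{Delta}
\Delta\le C(nh^d)^{-\gamma}.
\end{equation}
Let $\nu_k(r)$ be the number of observations within distance $r$ of $Y_k$, including $Y_k$ itself. Let $\rho=\min_{j\ge2}|Y_j-Y_1|$ and $t=(nr^d)^{1/\alpha}$.

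If $r\le t$, cover the ball $\{|y|\le t\}$ by at most $C(t/r)^d$ disjoint cubes of diameter $r$. The observations in any one cube contribute at most $1$ to $\sum_k1/\nu_k(r)$. Taking expectations and dividing by $n$, we get
\begin{equation}\label{count}
\PP(\rho>r)\le E\frac1{\nu_1(r)}\le\frac{C(t/r)^d}{n}+\PP(|Y_1|>t)\le Ct^{d-\alpha}=C(nr^d)^{-\gamma}.
\end{equation}
This case includes $r=h$, because $h\le1$. If $r>t$, then
\begin{equation}\label{far}
\PP(\rho>r)\le\PP(|Y_1-Y_2|>r)\le Cr^{d-\alpha}\le C(nr^d)^{-\gamma}.
\end{equation}

Now $\varepsilon/\hat g_1(Y_1)=M/S$, where $S=\sum_{j\ge2}K((Y_1-Y_j)/h)$. If $\rho\le h$, then $S\ge c\,\nu_1(h)$, so $\log(1+M/S)\le C/\nu_1(h)$. If $\rho>h$, keeping only the nearest neighbor in $S$ and using (C3) gives $\log(1+M/S)\le C(\rho/h)^\kappa$. Therefore
\begin{equation}\label{integral}
\Delta\le CE\frac1{\nu_1(h)}+C\int_1^\infty s^{\kappa-1}\PP(\rho>sh)\,ds.
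\end{equation}
Since $\kappa<d\gamma$, inserting \eqref{count} and \eqref{far} proves \eqref{Delta}.

\step{Step 4. The mean of $D$.}
Fix $y$. The variables $W_j=K_h(y-Y_j)$, $1\le j\le n$, are i.i.d.\ with mean $g_h(y)$, and $0<W_j\le(n-1)\varepsilon$. By independence and then symmetry,
\begin{equation}\label{addone}
E\frac{g_h(y)}{\hat g_1(y)+\varepsilon}=E\frac{W_1}{\hat g_1(y)+\varepsilon}
\le E\frac{(n-1)W_1}{W_1+\dots+W_n}=\frac{n-1}n.
\end{equation}
Evaluate the identity
\[
\log\frac g{\hat g_1}=\log\frac g{g_h}+\log\frac{g_h}{\hat g_1+\varepsilon}+\log\Big(1+\frac\varepsilon{\hat g_1}\Big)
\]
at $Y_1$, which is independent of the function $\hat g_1$. By \eqref{addone} and $\log x\le x-1$, the middle term has nonpositive mean. So \eqref{bias} gives
\begin{equation}\label{mean}
-ED\le Ch^4+\Delta.
\end{equation}

\step{Step 5. The positive part of $D$.}
Applying $\log x\le x-1$ to $x=\hat g_k(Y_k)/(g_h(Y_k)+\varepsilon)$ gives
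\[
D\le\frac1n\log\prod_{k=1}^n\frac{g_h(Y_k)}{g(Y_k)}+\frac1n\sum_{k=1}^n\log\Big(1+\frac\varepsilon{g_h(Y_k)}\Big)+(U-1),
\]
where
\[
U=\frac1{n(n-1)}\sum_{j\ne k}u(Y_k,Y_j),\qquad u(x,y)=\frac{K_h(x-y)}{g_h(x)+\varepsilon}.
\]
The product has mean $1$ and $(\log x)^+\le x$, so the positive part of the first term has mean at most $1/n$. The second term is nonnegative. Its mean is at most $\Delta$ by Jensen's inequality, because $x\mapsto\log(1+\varepsilon/x)$ is convex and $g_h(Y_1)=E[\hat g_1(Y_1)|Y_1]$. Finally, $EU=\int gg_h/(g_h+\varepsilon)\le1$. Hence
\begin{equation}\label{plus}
ED^+\le n^{-1}+\Delta+\sqrt{\var U}.
\end{equation}

The two projections of $u$ are
\[
A(x)=Eu(x,Y_1)=\frac{g_h(x)}{g_h(x)+\varepsilon},\qquad
B(y)=Eu(Y_1,y)=\Big(K_h*\frac g{g_h+\varepsilon}\Big)(y).
\]
We have $0<A\le1$ and, by \eqref{bias}, $0\le B\le2$. Since $1-A\le-\log A=\log(1+\varepsilon/g_h)$, the Jensen bound above gives $\int g(1-A)\le\Delta$. Consequently,
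\begin{align*}
\var A(Y_1)&\le\int g(1-A)^2\le\Delta,\\
\var B(Y_1)&\le\int g|B-1|\le\int g_h\Big|\frac g{g_h+\varepsilon}-1\Big|=\int|Ag-g_h|\le\Delta+Ch^2,\\
Eu(Y_1,Y_2)^2&\le(n-1)\int g(1-A)A\le(n-1)\Delta.
\end{align*}
The last line uses $K_h\le(n-1)\varepsilon$.

A $U$-statistic with symmetric square-integrable kernel $\psi$ has variance
\[
\frac{4(n-2)\var E[\psi(Y_1,Y_2)|Y_1]+2\var\psi(Y_1,Y_2)}{n(n-1)},
\]
as one sees by expanding the square \cite{Hoeffding}. Taking $\psi(x,y)=\{u(x,y)+u(y,x)\}/2$ gives
\[
\var U\le\frac{\var\{A(Y_1)+B(Y_1)\}}{n}+\frac{2Eu(Y_1,Y_2)^2}{n(n-1)}\le\frac{C(\Delta+h^2)}n.
\]
Combining this with \eqref{mean}, \eqref{plus} and $\sqrt{\Delta/n}\le\Delta+1/n$, we obtain
\begin{equation}\label{final}
E|D|=2ED^+-ED\le C\big\{h^4+\Delta+n^{-1}+hn^{-1/2}\big\}.
\end{equation}
Now \eqref{key} follows from \eqref{Delta} and $n^{-1}\le(nh^d)^{-\gamma}$.
\end{proof}

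The proof does not require $X$ and $Y$ to be dependent. For independent variables it gives $\hat I=o_P(N^{-1/2})$.

Lighter kernels need only one change, since the restriction $\kappa<d\gamma$ was used only to evaluate \eqref{integral}. Suppose that $d\gamma\le\kappa<\alpha-d$, and put $L=n^{1/(\alpha-d)}/h$. By \eqref{count} and \eqref{far}, $\PP(\rho>sh)$ is at most $Cn^{-1}(L/s)^{d\gamma}$ for $s\le L$, and at most $Cn^{-1}(L/s)^{\alpha-d}$ for $s>L$. Thus $\Delta\le CL^\kappa/n$, with an extra factor $1+\log L$ when $\kappa=d\gamma$. By \eqref{final}, the central limit theorem holds for these kernels if in addition
\[
N^{-1/2+\kappa/(\alpha-d)}h^{-\kappa}\to0,
\]
with an extra factor $\log N$ on the left when $\kappa=d\gamma$. For large enough $\alpha$, this includes the double exponential and Gaussian kernels.

In the other direction, the fourth moment of $K$ was used only to bound $\eta$ in Step 2. With a finite second moment we still have $\eta\le Ch^2$, and \eqref{key} holds with $h^4+\eta$ in place of $h^4$. It is then enough to add the condition $\sqrt N\eta\to0$. For the Student kernel with three degrees of freedom, this reads $h=o(N^{-1/6})$. In particular, the three one-dimensional Student examples simulated in \cite{BDS}, where $\alpha=4$ and $h=N^{-1/5}$, are covered.

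\section{Study of the conditions}

We now show that the central limit theorem can fail when either the second part of (C4) or the smoothness condition (C2) is removed.

\begin{theorem}\label{sharp}
Let $m\ge1$ and $c(1+|y|)^{-\alpha}\le f_i(y)\le C(1+|y|)^{-\alpha}$ for all $i$ and $y$. Let $K$ satisfy {\rm(C3)} and $\int|z|^\alpha K(z)\,dz<\infty$, and let $h\to0$ and $Nh^d\to\infty$. Then $\sqrt N(\hat I-I(X,Y))$ is not bounded in probability in either of the following cases.
\begin{itemize}
\item[\rm(a)] $\sqrt N(Nh^d)^{-\gamma}\to\infty$.
\item[\rm(b)] $d=m=1$, $\sqrt Nh\to\infty$, $f_1$ is continuous at $0$, and $f_0$ has unequal one-sided limits at $0$.
\end{itemize}
\end{theorem}

\begin{proof}
The probabilities $\pi_i(y)=p_if_i(y)/f(y)$ lie in $[c,1-c]$. For $j\ne k$ put
\[
w_{kj}=\frac{K_h(Y_k-Y_j)}{\sum_{l\ne k}K_h(Y_k-Y_l)},\qquad
e_{kj}=\frac{\ind(X_j=X_k)}{\pi_{X_k}(Y_k)}-1,\qquad
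V_k=\sum_{j\ne k}w_{kj}e_{kj}.
\]
When all $N_i\ge2$, the definitions give
\[
N(\hat I-\bar I)=\sum_k\log(1+V_k)+\sum_iN_i\log\frac{(N-1)p_i}{N_i-1}.
\]
The last sum is $O_P(\sqrt N)$. Also $\log(1+V_k)\le V_k-cV_k^2$, because $-1<V_k\le C$.

Given all the $Y$'s and all labels other than $X_k$, the variable $e_{kj}$ has mean zero. So for $k\ne l$, the product $e_{kj}e_{lj'}$ has mean zero given the $Y$'s, unless $j=l$ and $j'=k$. It follows that
\[
E\Big(\sum_kV_k\Big)^2\le CN+CE\sum_{k\ne l}w_{kl}w_{lk}\le CN.
\]
With Theorem \ref{oracle}, this yields
\begin{equation}\label{negative}
N\big(\hat I-I(X,Y)\big)\le O_P(\sqrt N)-c\sum_kV_k^2.
\end{equation}

It suffices to find sets $R=R_N$ such that $\mu=N\PP(Y\in R)$ satisfies $\mu/\sqrt N\to\infty$ and, for large $N$,
\begin{equation}\label{bad}
E[V_1^2|Y_1=y]\ge c\qquad\text{for }y\in R.
\end{equation}
Indeed, $Z=\sum_k\ind(Y_k\in R)V_k^2$ then has $EZ\ge c\mu$ and $EZ^2\le C(\mu^2+\mu)$. The Paley--Zygmund inequality gives $\PP(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)\ge c$, and the theorem follows from \eqref{negative}.

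In case (a), take $t=(Nh^d)^{1/\alpha}$ and $R=\{t\le|y|\le2t\}$. Then $\mu\ge cN(Nh^d)^{-\gamma}$. Condition on $Y_1=y\in R$. Each other observation lies within $h$ of $y$ with probability at least $c/N$, so at least one does with probability at least $c$. Since $f(y-hz)\le C(1+|z|)^\alpha f(y)$, the sum $\sum_{j\ge2}K((y-Y_j)/h)$ has mean at most $CNh^df(y)\le C$. By Markov's inequality, $\max_jw_{1j}$ therefore exceeds a positive constant with probability bounded away from zero. Given $X_1$ and all the $Y$'s, the terms of $V_1$ are independent, and its variance is at least $c\sum_jw_{1j}^2$. This proves \eqref{bad}.

In case (b), take $R=(0,h)$, so that $\mu\ge cNh$. Condition on $Y_1=y\in R$ and on $X_1=0$, which has conditional probability at least $c$. Then
\[
1+V_1=\frac{T_0}{(T_0+T_1)\pi_0(y)},\qquad
T_i=\frac1{N-1}\sum_{j\ge2}\ind(X_j=i)K_h(y-Y_j).
\]
Each $T_i$ has mean $p_i(K_h*f_i)(y)$ and variance at most $C/(Nh)$. Hence, uniformly in $y\in R$,
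\[
\frac{T_0}{T_1}-\frac{\pi_0(y)}{\pi_1(y)}
=\frac{p_0\{f_0(0-)-f_0(0+)\}}{p_1f_1(0)}\int_{y/h}^\infty K(z)\,dz+o_P(1).
\]
The integral is at least $\int_1^\infty K>0$. So $|V_1|\ge c$ with conditional probability tending to one, and \eqref{bad} follows.
\end{proof}

For example, let $d=m=1$, let $f_0$ and $f_1$ be Student densities with three degrees of freedom and different centers, and let $K$ be any kernel satisfying (C3). Here $\alpha=4>7/3$. Theorem \ref{main} gives asymptotic normality whenever $h=o(N^{-1/8})$ and $N^{1/3}h\to\infty$. Theorem \ref{sharp} shows that it fails for $h=N^{-b}$ with $1/3<b<1$, although these bandwidths are also $o(N^{-1/8})$. We make no claim about the boundary case, where $h$ is of exact order $N^{-1/3}$.

\end{document}
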